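\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}[mytheorem]{Lemma}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Sch}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{On the Optimal Accuracy of Local Capacity Formulas for Periodic Doubly--Dispersive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the capacity of a periodic time--continuous Gaussian channel is determined by the statistics of its symbol on time windows of length $\alpha$. We fix the power, bounds on the kernel and the delay, and a sufficiently large bound on the water level, and we leave the period arbitrary. The optimal worst--case error is then of exact order $\alpha^{-3}$. The lower bound holds for smooth, slowly gated filters with period of order $\alpha$. It shows that the time--frequency water--filling formula stated by Jung for periodic channels fails for the Weyl symbol, and that no correction by derivatives of the symbol makes it exact. If finite delay is replaced by the tail condition under which interval sections give $\log(\alpha)/\alpha$, the optimal worst--case order is $1/\alpha$. For finite delay we also show that Gaussian inputs of memory $\alpha$ come within $\Order(\alpha^{-3})$ of capacity, and that this order cannot be improved.
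\end{abstract}

\section{Introduction}
The capacity $I(S)$ of a time--continuous Gaussian channel at power $S$ is classically obtained from growing blocks. Holsinger \cite{Holsinger} and Gallager \cite{Gallager} restrict the input to an interval of length $\alpha$, fill water over the eigenvalues of the restricted correlation operator, and let $\alpha\to\infty$. For a time--invariant channel the theorem of Kac, Murdock and Szeg\"o \cite{KMS} turns the limit into an integral over frequency.

For doubly--dispersive channels one would like a similar expression in terms of the symbol $\sigma(x,\omega)$ of the correlation operator. For real, sufficiently smooth symbols with finite delay and period $T$ in time, Jung \cite{Jung11,Jung18} states that
\begin{equation}
   I(S)=\frac1T\iint_{0\le x\le T,\ B\sigma\ge1}\log(B\sigma(x,\omega))\,dx\,d\omega,
   \label{eq:tf}
\end{equation}
where the water level $B$ is fixed by a second integral of the same kind. One part of his argument is a stability theorem, based on an inequality of Laptev and Safarov \cite{LS}. If the energy of the impulse response at delays beyond $s$ is $\Order(1/s)$, then restriction to an interval changes smooth spectral sums per unit time by $\Order(\log(\alpha)/\alpha)$. For finite delay the same inequality gives $\Order(1/\alpha)$. Neither bound involves the period. Approximate and asymptotic relatives of \eqref{eq:tf} were proved by Farrell and Strohmer \cite{FS} and by Hammerich \cite{Hammerich}.

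Formula \eqref{eq:tf} and the interval sections are both \emph{local}: they inspect the channel on one time window at a time. It is therefore natural to ask how good any procedure of this kind can be. A companion question, prompted by the emphasis of \cite{Jung11} on signals of finite length, is how much rate is lost when the transmit pulses have duration $\alpha$.

Locality of spectral sums has been studied in other settings. In electronic structure theory it is called nearsightedness \cite{PK}, and polynomial approximation gives exponential rates for analytic observables or in the presence of a spectral gap \cite{TCO}. Neither is available at the water level. Recovery of a spectrum from its moments is analyzed in \cite{KV}, and cycles of different lengths serve as locally indistinguishable graphs in \cite{JMSS}. Our lower bound likewise compares components of different lengths. Our upper bounds use moments, the IMS localization method \cite[Ch.~3]{CFKS} and a version of the Thomas--Reiche--Kuhn sum rule (see \cite{HS}). The standard estimates for moments or for localization alone lead to the order $\alpha^{-2}$. The additional power comes from combining them.

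\subsection{Main Results}
Call a capacity formula \emph{$\alpha$--local} if it depends only on $S$ and on the distribution of the symbol over a randomly placed time window of length $\alpha$. Let $\Err_\alpha$ be the smallest worst--case error of such a formula. The worst case is taken over channels of arbitrary period whose squared impulse response is bounded by a given envelope $\psi$ and whose water level is at most $B_0$.

If $\psi$ has compact support and is bounded below near zero, and $B_0$ is large enough, we prove for large $\alpha$ that
\begin{equation}
   c\,\alpha^{-3}\le\Err_\alpha\le C\,\alpha^{-3}
   \label{eq:main}
\end{equation}
(Theorems \ref{thm:lower} and \ref{thm:upper}). The lower bound is obtained by slowly switching any nonzero smooth filter of finite length on and off. It shows that \eqref{eq:tf} fails for the Weyl symbol and that no local formula can replace it exactly. For the Kohn--Nirenberg symbol, the hypothesis that $\sigma$ is real and periodic turns out to force time invariance.

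If the tail of $\psi$ beyond $s$ is $\Order(s^{-\beta})$ with $0<\beta<2$, then $\Err_\alpha=\Order(\alpha^{-\beta})$, and this order is attained for a suitable $\psi$ and large $B_0$ (Theorems \ref{thm:upper} and \ref{thm:echo}). Under the tail condition of \cite{Jung11}, which is $\beta=1$, one can thus remove the logarithm and nothing more.

Finally, for finite delay and full channel knowledge, Gaussian inputs of memory $\alpha$ lose only $\Order(\alpha^{-3})$ in information rate, uniformly in the period. This order is attained already by time--invariant channels (Theorem \ref{thm:input}).

Section \ref{sec:model} fixes the model and defines local formulas. Section \ref{sec:bounds} contains the precise statements and their proofs.

\section{System Model and Problem Statement}
\label{sec:model}
We write $\Sch_1$ and $\Sch_2$ for the trace class and the Hilbert--Schmidt class on $L_2(\Reals)$, $P_E$ for multiplication by the indicator $\chi_E$, $x_+=\max(x,0)$, and $\hat g(\omega)=\int g(z)e^{-i2\pi\omega z}dz$. Positive constants $c,C$ may change from line to line and never depend on $\alpha$.

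For $u\in L_p[0,M]$, continuous if $p=\infty$, let $E_n(u)_p$ be its distance from the polynomials of degree at most $n$. Let $\osc_p(u,\delta)$ be the supremum of $\norm{u(\cdot+s)-u}_{L_p[0,M-s]}$ over $0<s\le\delta$. Jackson's theorem \cite[Ch.~7]{DL} states that, for $n\ge2$, $1\le p\le\infty$ and an absolute constant $C$,
\begin{equation}
\begin{split}
   E_n(u)_p&\le C\osc_p(u,M/n),\\
   E_n(u)_p&\le C(M/n)\osc_p(u',M/n),
\end{split}
\label{eq:jackson}
\end{equation}
where the second bound is for absolutely continuous $u$.

\subsection{System Model}
As in \cite{Jung11}, a linear system $H$ followed by white Gaussian noise is described by $L=H^*H$. By a \emph{channel} we mean a nonzero operator $L\ge0$ with a continuous kernel $k$ such that $k(x+T,y+T)=k(x,y)$ for some $T>0$ and
\[
   |k(x,x-z)|^2\le\psi(z),\qquad \sqrt\psi\in L_1\cap L_2 .
\]
We put $M=\norm{\sqrt\psi}_{L_1}$ and $K=\norm{\psi}_{L_1}$, so that $\norm{L}_\op\le M$. The channel has \emph{delay $D$} if $\psi$ vanishes outside $[-D,D]$. The Kohn--Nirenberg and Weyl symbols are the Fourier transforms in $z$ of $k(x,x-z)$ and $k(x+z/2,x-z/2)$.

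On $T$--periodic operators we use the trace per unit time, $\tau(A)=T^{-1}\tr(P_{[0,T]}AP_{[0,T]})$. In the Bloch--Floquet decomposition it is $1/T$ times the mean of the traces of the fibers, so it obeys the usual rules for a trace. For operators with kernels $a$ and $a'$,
\[
   \langle A,A'\rangle_\tau:=\tau(A^*A')=\frac1T\int_0^T\!\!\int_\Reals \overline{a(x,y)}\,a'(x,y)\,dy\,dx .
\]
The associated norm satisfies $\norm{L}_\tau^2\le K$. For $t>0$ let
\[
   \Pi_t=\chi_{(t,\infty)}(L),\qquad N(t)=\tau(\Pi_t)\le K/t^2 .
\]

We parametrize water--filling by $\lambda=1/B$. The maximum
\[
   f_\lambda(x)=\max_{q\ge0}\,[\log(1+xq)-\lambda q]
\]
is attained at $p_\lambda(x)=(1/\lambda-1/x)_+$. The function $f_\lambda$ vanishes on $[0,\lambda]$ and $f_\lambda'(x)=(x-\lambda)_+/x^2$, so $|f_\lambda''|\le\lambda^{-2}$. Put
\begin{equation}
   G(\lambda)=\tau(f_\lambda(L))=\int_\lambda^\infty(t-\lambda)\frac{N(t)}{t^2}\,dt .
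   \label{eq:G}
\end{equation}
Then $G$ is convex, $G''(\lambda)=N(\lambda)/\lambda^2$ a.e., and the capacity is
\begin{equation}
   I_L(S)=\min_{\lambda>0}\,[G(\lambda)+\lambda S].
   \label{eq:dual}
\end{equation}
The unique minimizer $\lambda=1/B$ is given by
\begin{equation}
   S=\tau(p_\lambda(L))=\int_\lambda^\infty\frac{N(t)}{t^2}\,dt .
   \label{eq:power}
\end{equation}

Formula \eqref{eq:dual} is the analogue of the multivariate formula in \cite{BW}. To identify it with the Holsinger--Gallager limit, let $P=P_{[0,\alpha]}$. Since $PL\in\Sch_2$, the inequality of \cite{LS} gives, for $f(0)=0$ and $f''\in L_\infty$,
\begin{equation}
\begin{split}
   &|\tr(Pf(L)P-f(PLP))|\\
   &\qquad\le\tfrac12\norm{f''}_{L_\infty}\norm{PL(1-P)}_{\Sch_2}^2 .
\end{split}
\label{eq:LS}
\end{equation}
The last factor is at most $\int\psi(z)\min(|z|,\alpha)dz=o(\alpha)$. Hence the convex functions $\alpha^{-1}\tr f_\lambda(PLP)+\lambda S$ converge pointwise to $G(\lambda)+\lambda S$. Their minima are the block capacities per unit time, and by convexity they converge to \eqref{eq:dual}.

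\subsection{Problem Statement}
The \emph{$\alpha$--window} of $L$ at time $y$ is the continuous function $k(y+x,y+x')$ on the set of $(x,x')$ for which $x$ or $(x+x')/2$ lies in $[0,\alpha]$. It records both symbols on $[y,y+\alpha]\times\Reals$. Two channels are \emph{$\alpha$--equivalent} if their windows have the same distribution when $y$ is uniform over a period.

An \emph{$\alpha$--local formula} is any function $F(L,S)$ that takes equal values on $\alpha$--equivalent channels. Examples are \eqref{eq:tf} for either symbol, any correction of it by averages of functions of the symbol and its derivatives, and the block capacity averaged over the position of the block. For given $\psi$, $S$ and $B_0$ we study
\[
   \Err_\alpha=\inf_F\,\sup_L\,|F(L,S)-I_L(S)| .
\]
Here $F$ is $\alpha$--local, and $L$ ranges over the channels with envelope $\psi$ and water level $B\le B_0$ at power $S$. The period must be left free, because a window longer than a known period reveals the whole channel.

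\section{Bounds for Local Formulas and Inputs}
\label{sec:bounds}
To bound $\Err_\alpha$ from below we construct equivalent channels with different capacities. For finite delay (Section \ref{sec:lower}) the difference arises because eigenvalue counts are integers. For the upper bound we estimate $\tau((L-t)_+)$ by tapered sections (Section \ref{sec:taper}), and use this estimate only for the part of $f_\lambda$ that a polynomial does not capture (Section \ref{sec:upper}). Section \ref{sec:echo} gives the lower bound for unbounded delay, and Section \ref{sec:input} treats inputs of finite memory.

\subsection{A Lower Bound for Finite Delay}
\label{sec:lower}
The first lemma converts a difference of spectral sums into a difference of capacities at a prescribed power.

\begin{mylemma}
\label{lem:calib}
Given $0<c_1<C_1$ and $S>0$, there are $\eta\in(0,1]$, $B_0$ and $C$ with the following property. Let $\mu\in[c_1,C_1]$, and let $A^{(1)},A^{(2)}\ge0$ have continuous kernels supported in the square of an interval of length $\Lambda$. Assume that each has trace at most $C_1\Lambda$ and at least $c_1\Lambda$ eigenvalues above $\mu+c_1$. Then, for some $T\in[\Lambda,C\Lambda]$, the $T$--periodic repetitions $L_j$ of $\eta A^{(j)}$ have water levels at most $B_0$, and
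\[
   |I_{L_1}(S)-I_{L_2}(S)|\ge\frac{|\tr f_\mu(A^{(1)})-\tr f_\mu(A^{(2)})|}{T}.
\]
\end{mylemma}
\begin{proof}
Suppose that $\tr f_\mu(A^{(1)})$ is the larger trace, and put $E=\tr p_\mu(A^{(1)})$. The eigenvalue assumption gives $E\ge c_2\Lambda$ with $c_2=c_2(c_1,C_1)>0$, and $p_\mu(x)\le x/\mu^2$ gives $E\le C\Lambda$. Choose
\[
   \eta=\min(1,c_2/S),\qquad T=E/(\eta S),\qquad\lambda=\eta\mu .
\]
Then $\Lambda\le T\le C\Lambda$. We have $f_\lambda(\eta x)=f_\mu(x)$ and $p_\lambda(\eta x)=p_\mu(x)/\eta$, so $\lambda$ solves \eqref{eq:power} for $L_1$. By \eqref{eq:dual}, $I_{L_1}(S)=G_1(\lambda)+\lambda S$ and $I_{L_2}(S)\le G_2(\lambda)+\lambda S$, where $G_j(\lambda)=\tr f_\mu(A^{(j)})/T$. This proves the inequality. Both channels have $N(t)\ge c_1\Lambda/T\ge c$ for $t\le\eta c_1$. Thus \eqref{eq:power} gives $S\ge c(B-1/(\eta c_1))$, which bounds $B$.
\end{proof}

Let $H_0$ be convolution with a nonzero $h\in C_c^\infty(\Reals)$, and let $L_0=H_0^*H_0$. Its convolution kernel $g$ is supported in some interval $[-D,D]$, and $\hat g=|\hat h|^2$. If the input is first multiplied by a gate $m$ with values in $[0,1]$, the correlation operator becomes $mL_0m$ and has envelope $|g|^2$.

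\begin{mytheorem}
\label{thm:lower}
For every such $L_0$ and every $S>0$ there are constants $c,C,B_0$ such that the following holds for all large $\alpha$. There are smooth gates $m_1,m_2$ with a common period $T\le C\alpha$, whose $i$th derivatives are $\Order(\alpha^{-i})$ for each $i$, such that the channels $L_j=m_jL_0m_j$ are $\alpha$--equivalent, have water levels at most $B_0$, and satisfy
\[
   |I_{L_1}(S)-I_{L_2}(S)|\ge c\,\alpha^{-3}.
\]
\end{mytheorem}
\begin{proof}
\emph{Bursts.} Let $W(t)$ be the measure of $\{\hat g>t\}$. As $\hat g$ is nonnegative, real analytic, nonzero and vanishes at infinity, $W$ is continuous on $(0,\infty)$ and decreases from $\infty$ to $0$. Choose $0<t_1<t_2<t_3$ such that
\[
   \tfrac13\le W\le\tfrac23\ \text{ on } J=[t_1,t_2],\qquad W(t_3)>\tfrac14 .
\]
Let $\nu_\ell(t)$ count the eigenvalues of $P_{[0,\ell]}L_0P_{[0,\ell]}$ above $t$. Then $\nu_\ell(t)\le\ell g(0)/t$, and $\nu_\ell(t)/\ell\to W(t)$ as $\ell\to\infty$. This is the theorem of \cite{KMS}, and it also follows from \eqref{eq:LS}.

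Fix a smooth $\vartheta:\Reals\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $u>0$ put
\[
   b_u(x)=\vartheta(x/\alpha)\,\vartheta((u-x)/\alpha),\qquad A_u=b_uL_0b_u .
\]
The burst $b_u$ equals $1$ on $[0,u]$ and vanishes outside $[-\alpha,u+\alpha]$. The number $n_u(t)$ of eigenvalues of $A_u$ above $t$ satisfies
\begin{equation}
   t\,n_u(t)\le\tr A_u\le(u+2\alpha)g(0).
   \label{eq:count}
\end{equation}

\emph{Lengthening a burst.} By cutting an operator at a point we mean deleting the two blocks that connect the half--lines on either side. The operator $P_{[-D,0]}L_0P_{[0,D]}$ is a product of two operators of Hilbert--Schmidt norm $(Dg(0))^{1/2}$. Each cut therefore changes $A_u$ by at most $2Dg(0)$ in trace norm.

Cut $A_u$ at $0$, and cut $A_{u+\ell}$ at $0$ and at $\ell$. Up to translation the resulting blocks are the same, except for one additional block $P_{[0,\ell]}L_0P_{[0,\ell]}$. The ordered eigenvalues of positive trace class operators satisfy $\sum_i|\lambda_i(A)-\lambda_i(A')|\le\norm{A-A'}_{\Sch_1}$ \cite[Ch.~1]{Simon}. Hence
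\[
   \int_0^\infty|n_{u+\ell}-n_u-\nu_\ell|\,dt\le6Dg(0).
\]
We can thus fix an integer $\ell\ge2$, independent of $u$ and $\alpha$, with
\begin{equation}
   \int_J\Big|\frac{n_{u+\ell}(t)-n_u(t)}{\ell}-W(t)\Big|\,dt\le\frac{|J|}{6}.
   \label{eq:slope}
\end{equation}

\emph{Integrality.} Let $\alpha\ge\max(D,\ell)$ and $u=4\alpha$. Consider
\[
   \delta_v=n_{v+1}-2n_v+n_{v-1},\qquad v=u+1,\dots,u+\ell-1 .
\]
If all $\delta_v$ vanish at some $t\in J$, the quotient in \eqref{eq:slope} equals the integer $n_{u+1}(t)-n_u(t)$, so the integrand is at least $1/3$. This can happen on at most half of $J$. Hence one $\delta_v$ is nonzero on a subset of $J$ of measure at least $|J|/(2\ell)$. We fix this $v$ and note that $4\alpha\le v-1<v+1\le5\alpha$.

By \eqref{eq:count}, $\delta_v$ is a step function with at most $C\alpha$ jumps in $J$. So it equals a fixed nonzero integer on an interval $(t_0-s,t_0+s)\subset J$ with $s\ge c/\alpha$. As in \eqref{eq:G}, the function
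\[
   \Gamma(\mu)=\tr f_\mu(A_{v+1})-2\tr f_\mu(A_v)+\tr f_\mu(A_{v-1})
\]
has $\Gamma''(\mu)=\delta_v(\mu)/\mu^2$. Its second difference at $t_0$ with step $s$ has modulus at least $s^2/t_2^2$. Consequently
\begin{equation}
   |\Gamma(\mu)|\ge c\,\alpha^{-2}\quad\text{for some }\mu\in J .
   \label{eq:Gamma}
\end{equation}

\emph{The two channels.} Put $x_1=v+5\alpha$ and
\[
\begin{split}
   \tilde m_1(x)&=b_v(x)+b_v(x-x_1),\\
   \tilde m_2(x)&=b_{v-1}(x)+b_{v+1}(x-x_1+1).
\end{split}
\]
Both are supported in $[-\alpha,16\alpha]$, and their bursts are $3\alpha>D$ apart. The operators $A^{(j)}=\tilde m_jL_0\tilde m_j$ are therefore copies of $A_v\oplus A_v$ and $A_{v-1}\oplus A_{v+1}$. Their traces are $\Order(\alpha)$. By the min--max principle each has at least $2\nu_{4\alpha}(t_3)\ge2\alpha$ eigenvalues above $t_3$ when $\alpha$ is large.

Apply Lemma \ref{lem:calib} with $\Lambda=20\alpha$. Bursts in different periods are also at least $3\alpha$ apart, so $L_j=m_jL_0m_j$, where $m_j$ is the $T$--periodic repetition of $\sqrt\eta\,\tilde m_j$. By \eqref{eq:Gamma} the capacities differ by at least $c\alpha^{-3}$.

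\emph{Equivalence.} A window is determined by a segment of the gate of length $\alpha+2D\le3\alpha$. By construction,
\[
\begin{aligned}
   m_2(x)&=m_1(x+1)&&\text{for }0\le x\le x_1+v-1,\\
   m_2(x)&=m_1(x)&&\text{for }x_1\le x\le T+v-1 .
\end{aligned}
\]
Define $y'=y+1$ on $[0,x_1)$, $y'=y-x_1$ on $[x_1,x_1+1)$, and $y'=y$ on $[x_1+1,T)$. Then $m_2(y+\cdot)=m_1(y'+\cdot)$ on $[0,3\alpha]$, both being constant in the middle case. The map $y\mapsto y'$ is a measure preserving bijection of $[0,T)$, so the windows have the same distribution.
\end{proof}

Every $\alpha$--local formula is in error by at least $c\alpha^{-3}/2$ on one of these two channels. An envelope that is bounded below near zero dominates $|g|^2$ for a suitable $h$, so the lower bound in \eqref{eq:main} follows.

The Weyl symbols of $L_1$ and $L_2$ are real, smooth, periodic and rapidly decreasing in $\omega$, and the delay is finite. The right side of \eqref{eq:tf} is the same for both, so \eqref{eq:tf} fails for at least one. In \cite{Jung11} the Weyl symbol is proposed as a way around the assumption that the Kohn--Nirenberg symbol is real. That assumption leaves only the classical case. Indeed, let $a(x,z)=k(x,x-z)$. A real symbol means $a(x,-z)=\overline{a(x,z)}$, and $L=L^*$ means $a(x,-z)=\overline{a(x+z,z)}$. Thus $a(\cdot,z)$ has the periods $z$ and $T$. It is constant when $z/T$ is irrational, and by continuity for every $z$.

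The step that breaks down in \cite[Sec.~III-D]{Jung11} is a bound $\norm{AP_{[0,\alpha]}}_{\Sch_1}=\Order(\sqrt\alpha)$ for certain bounded periodic operators $A$. For $A\ne0$ this norm is at least $\norm{AP_{[0,\alpha]}}_{\Sch_2}^2/\norm{A}_\op$, which grows at least linearly in $\alpha$.

\subsection{Tapered Interval Sections}
\label{sec:taper}
For a function $\kappa$ of the delay $z$, let $\kappa\odot A$ have the kernel $\kappa(x-y)a(x,y)$. In particular $A^\xi:=e^{i\xi z}\odot A$ is the conjugate of $A$ by a modulation, and it has the same period and trace as $A$.

Let $w(x)=\sqrt{2/\alpha}\,\sin(\pi x/\alpha)\chi_{[0,\alpha]}(x)$ and $w_y=w(\cdot-y)$. From now on $\kappa(z)=\int w(x)w(x-z)dx$. This function vanishes for $|z|\ge\alpha$. Since $1-\kappa(z)=\frac12\norm{w-w_z}_{L_2}^2$ and $\norm{w'}_{L_2}=\pi/\alpha$,
\begin{equation}
   0\le1-\kappa(z)\le\min(1,5z^2/\alpha^2).
   \label{eq:kappa}
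\end{equation}
Moreover $\kappa$ is positive definite, so $\kappa\odot A$ is an average of the operators $A^\xi$ with respect to a probability measure. For $t>0$ define $\Phi(t)=\tau((L-t)_+)$ and
\[
   \Phi_\alpha(t)=\frac1T\int_0^T\tr\big(w_y(L-t)w_y\big)_+\,dy .
\]
The integrand is a lower semicontinuous function of the window at $y$. Hence $\Phi_\alpha(t)$ is $\alpha$--local.

\begin{mylemma}
\label{lem:taper}
Let $d(t)=\langle\Pi_t,(1-\kappa)\odot L\rangle_\tau$. For every channel, $0\le\Phi(t)-\Phi_\alpha(t)\le d(t)$ and
\begin{equation}
   \int_0^Md(t)\,dt\le5\int\psi(z)\min(1,z^2/\alpha^2)\,dz .
   \label{eq:dint}
\end{equation}
If the channel has delay $D$, then also
\begin{equation}
   t\,d(t)\le5KD^2/\alpha^2 .
   \label{eq:dsup}
\end{equation}
\end{mylemma}
\begin{proof}
For periodic $A\ge0$ the mean of $\tr(w_yAw_y)$ over $y$ is $\tau(A)$. Thus $w_y(L-t)w_y\le w_y(L-t)_+w_y$ gives $\Phi_\alpha\le\Phi$.

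Next, $\tr A_+\ge\tr(\gamma A)$ for self--adjoint $A$ and trace class $0\le\gamma\le1$. Take $A=w_y(L-t)w_y$, let $\gamma$ be the compression of $\Pi_t$ to $[y,y+\alpha]$, and average over $y$. By periodicity and $\int w_y(x)w_y(x')dy=\kappa(x-x')$ we get
\[
   \Phi_\alpha(t)\ge\langle\Pi_t,\kappa\odot L\rangle_\tau-tN(t)=\Phi(t)-d(t).
\]
In particular $d\ge0$. As $\epsilon\to0$, the operators $\int_\epsilon^M\Pi_t\,dt=(L-\epsilon)_+$ converge to $L$ in $\norm{\cdot}_\tau$. So the integral of $d$ equals $\langle L,(1-\kappa)\odot L\rangle_\tau$, and \eqref{eq:dint} follows from \eqref{eq:kappa}. For \eqref{eq:dsup} use Cauchy--Schwarz with $\norm{\Pi_t}_\tau\le\sqrt K/t$ and $\norm{(1-\kappa)\odot L}_\tau\le5\sqrt KD^2/\alpha^2$.
\end{proof}

\subsection{A Local Formula of Optimal Order}
\label{sec:upper}
The bound \eqref{eq:dsup} holds at each level $t$ separately. We may therefore approximate the discontinuous function $f_\lambda''$ in $L_1$, where polynomials of degree $n$ have error $\Order(1/n)$.

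\begin{mytheorem}
\label{thm:upper}
If $\psi$ vanishes outside $[-D,D]$ and $\alpha\ge8D$, then
\begin{equation}
   \Err_\alpha\le CKM\,(B_0D/\alpha)^3
   \label{eq:upper3}
\end{equation}
with an absolute constant $C$. For every envelope $\psi$ and $\alpha>0$,
\begin{equation}
   \Err_\alpha\le5B_0^2\int\psi(z)\min(1,z^2/\alpha^2)\,dz .
   \label{eq:upper2}
\end{equation}
In particular, if $\int_{|z|>s}\psi\le C_0s^{-\beta}$ for all $s>0$ and some $0<\beta<2$, then $\Err_\alpha\le10B_0^2C_0\,\alpha^{-\beta}/(2-\beta)$.
\end{mytheorem}
\begin{proof}
Suppose that $G_\alpha(\lambda)$ is $\alpha$--local and differs from $G(\lambda)$ by at most $\delta$ for all $\lambda\ge1/B_0$. By \eqref{eq:dual}, the local formula
\[
   F(L,S)=\inf_{\lambda\ge1/B_0}\,[G_\alpha(\lambda)+\lambda S]
\]
then has error at most $\delta$ whenever $B\le B_0$. It remains to construct $G_\alpha$. Taylor's formula gives $G(\lambda)=\int_0^Mf_\lambda''(t)\Phi(t)dt$.

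Replacing $\Phi$ by $\Phi_\alpha$ and using \eqref{eq:dint} proves \eqref{eq:upper2}. The integral in \eqref{eq:upper2} equals $2\alpha^{-2}\int_0^\alpha s\int_{|z|>s}\psi(z)\,dz\,ds$, which gives the last assertion.

For \eqref{eq:upper3} put $n=\lfloor\alpha/(4D)\rfloor$ and
\[
   u(t)=f_\lambda''(t)/t=(2\lambda-t)\,t^{-4}\chi_{(\lambda,\infty)}(t).
\]
The total variation of $u$ is at most $4\lambda^{-3}$. By \eqref{eq:jackson} there is a polynomial $q$ of degree at most $n$, independent of $L$, with $\norm{u-q}_{L_1[0,M]}\le CM/(n\lambda^3)$. Define
\[
   G_\alpha(\lambda)=\int_0^M t\,q\,\Phi\,dt+\int_0^M t\,(u-q)\,\Phi_\alpha\,dt .
\]
The second term is local. Since
\[
   \int_0^Mt^j\Phi(t)\,dt=\frac{\tau(L^{j+2})}{(j+1)(j+2)},
\]
the first is a linear combination of the moments $\tau(L^j)$ with $3\le j\le n+3\le\alpha/D$. The kernel of $L^j$ at $(x,x)$ is an integral over closed paths of $j$ steps, which stay within $jD/2\le\alpha/2$ of $x$. Its mean over $x$ is $\tau(L^j)$, so these moments are local too. Finally, by \eqref{eq:dsup},
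\[
   |G(\lambda)-G_\alpha(\lambda)|\le\int_0^M|u-q|\,t\,d(t)\,dt
   \le\frac{CM}{n\lambda^3}\cdot\frac{KD^2}{\alpha^2}.
\]
With $n\ge\alpha/(8D)$ this proves \eqref{eq:upper3}.
\end{proof}

\subsection{A Lower Bound for Long Echoes}
\label{sec:echo}
The formulas above use the kernel only on $[y,y+\alpha]^2$. The next example shows that seeing all delays, as a window does, gives no better order in the worst case.

\begin{mytheorem}
\label{thm:echo}
For each $\beta>0$ there is an envelope $\psi$ with $\sqrt\psi\in L_1\cap L_2$ and $\int_{|z|>s}\psi\le C_0s^{-\beta}$ for all $s>0$, with the following property. For each $S>0$ there are $c$ and $B_0$ such that $\Err_\alpha\ge c\,\alpha^{-\beta}$ for all large $\alpha$.
\end{mytheorem}
\begin{proof}
Fix a real $\phi\in C_c^\infty(0,1)$ of unit $L_2$--norm and put $\phi_i=\phi(\cdot-i)$. Let $n$ be the power of two with $\alpha\le n<2\alpha$, and let $\epsilon=n^{-\beta/2}$. Let $V_{ab}$ act on each pair $(\phi_i,\phi_{i+4n})$, $0\le i<n$, by the matrix $\left(\begin{smallmatrix}a&\epsilon\\ \epsilon&b\end{smallmatrix}\right)$, and by zero on the orthogonal complement. With a prime denoting translation by $8n$, put
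\[
   A^{(1)}=V_{44}+V_{11}',\qquad A^{(2)}=V_{41}+V_{14}' .
\]
The nonzero eigenvalues of $A^{(1)}$ are $4\pm\epsilon$ and $1\pm\epsilon$, each with multiplicity $n$. Those of $A^{(2)}$ are $\frac52\pm(\frac94+\epsilon^2)^{1/2}$, each with multiplicity $2n$. Since $f_2'(4)=1/8$ and $f_2''(4)=0$,
\[
   \tr f_2(A^{(2)})-\tr f_2(A^{(1)})=n\big(\epsilon^2/12+\Order(\epsilon^4)\big).
\]
Lemma \ref{lem:calib} with $\mu=2$ and $\Lambda=16n$ gives channels $L_1,L_2$ whose capacities differ by at least $c\epsilon^2\ge c\alpha^{-\beta}$. For every $n$ both have the envelope
\[
   \psi(z)=C\Big(\chi_{[-1,1]}(z)+\sum_{j\ge2}2^{-j\beta}\chi_{[-1,1]}(|z|-2^j)\Big),
\]
which has the required properties.

Within a period, the kernels differ only in the diagonal blocks over $(4n,5n)$ and $(12n,13n)$, where the gains $4$ and $1$ are interchanged. These blocks are visible only from windows at $y\in[3n,5n)$ and $y\in[11n,13n)$, respectively. Such a window sees only that block and its coupling at lag $4n$. Exchanging these two ranges of $y$ by translation therefore maps the windows of $L_1$ to those of $L_2$, and the channels are $\alpha$--equivalent.
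\end{proof}

\subsection{Inputs of Finite Memory}
\label{sec:input}
An \emph{input of memory $\alpha$} is a bounded covariance operator $Q\ge0$ that shares a period with $L$, has power $\tau(Q)\le S$, and whose kernel vanishes for $|x-y|>\alpha$. Independent Gaussian symbols on a periodic family of possibly overlapping pulses of duration $\alpha$ give an example. The Gaussian information rate, with joint decoding, is
\[
   \Rate(Q)=\tau\big(\log(1+L^{1/2}QL^{1/2})\big).
\]
Let $I^{(\alpha)}_L(S)$ be its supremum over inputs of memory $\alpha$. The input may depend on the entire channel. The unconstrained optimum is $Q_*=p_\lambda(L)$, and to shorten its memory we need a decay estimate for functions of $L$.

\begin{mylemma}
\label{lem:sum}
Let $L$ have delay $D$, and let $\varphi$ be real and Lipschitz on $[0,M]$ with $\varphi(0)=0$. Then
\[
   \norm{z\odot\varphi(L)}_\tau^2\le KD^2\int_0^M\varphi'(t)^2\,\frac{dt}{t}.
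\]
\end{mylemma}
\begin{proof}
By Cauchy--Schwarz, $(\varphi(x)-\varphi(y))^2$ is at most
\[
   \int_0^M\varphi'(t)^2\big(\chi_{(t,\infty)}(x)-\chi_{(t,\infty)}(y)\big)(x-y)\,dt .
\]
Almost all Bloch--Floquet fibers of $L$ and $L^\xi$ are Hilbert--Schmidt and so have eigenbases $(e_i)$ and $(e_j')$. Insert the corresponding eigenvalues for $x$ and $y$, multiply by $|\langle e_i,e_j'\rangle|^2$, sum, and average over the fibers. This gives
\[
   \norm{\varphi(L)-\varphi(L)^\xi}_\tau^2\le\int_0^M\!\varphi'(t)^2\langle\Pi_t-\Pi_t^\xi,L-L^\xi\rangle_\tau\,dt .
\]
The inner product equals $\langle\Pi_t,|1-e^{i\xi z}|^2\odot L\rangle_\tau$, which is at most $\xi^2D^2K/t$. Divide by $\xi^2$ and apply Fatou's lemma to the kernel as $\xi\to0$.
\end{proof}

Write $\tail(A)=\norm{\chi_{\{|z|>\alpha/8\}}\odot A}_\tau$ and $n=\lfloor\alpha/(8D)\rfloor-2$, with $\alpha$ so large that $n\ge2$. If $q$ has degree at most $n$ and $\tilde q(x)=\int_0^xtq(t)dt$, then $\tail(\tilde q(L))=0$. Applying the lemma to $\varphi-\tilde q$ gives, for $\varphi$ vanishing near zero,
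\begin{equation}
   \tail(\varphi(L))\le\frac{8D\sqrt{KM}}{\alpha}\,E_n(\varphi'/t)_2 .
   \label{eq:tail}
\end{equation}

\begin{mytheorem}
\label{thm:input}
Let $L$ have delay $D$ and water level at most $B_0$ at power $S$. Then
\[
   I_L(S)-I^{(\alpha)}_L(S)\le C\alpha^{-3}\qquad(\alpha\ge\alpha_0),
\]
where $C$ and $\alpha_0$ depend only on $K,M,D,B_0$ and $S$.

Conversely, let $L_0$ be as in Theorem \ref{thm:lower}, and let $S>0$ be such that $\lambda=1/B$ is a regular value of $\hat g$. Then $I_{L_0}(S)-I^{(\alpha)}_{L_0}(S)\ge c\alpha^{-3}$ for all large $\alpha$.
\end{mytheorem}
\begin{proof}
\emph{Splitting the optimal input.} Let $\lambda=1/B\in[1/B_0,M)$ and $\epsilon=1/\alpha\le1$. For $s=x-\lambda>0$ put
\[
   \rho(x)=\frac{s}{\sqrt{\lambda x(s+\epsilon)}},\qquad
   e(x)=\frac{\epsilon s}{\lambda x(s+\epsilon)},
\]
and let both vanish for $x\le\lambda$. Then $p_\lambda=\rho^2+e$ and
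\begin{equation}
   0\le e\le C\epsilon\,\chi_{(\lambda,\infty)},\qquad\int_0^Me'(t)^2dt\le C\epsilon .
   \label{eq:e}
\end{equation}
On $(\lambda,M]$ we have $|\rho^{(j)}|\le C(s+\epsilon)^{1/2-j}$ for $0\le j\le3$. The function $\varphi=(x-\lambda)\rho$ has a Lipschitz derivative on $[0,M]$.

Each of the functions $v=\rho'/t$ and $v=(\varphi'/t)'$ vanishes below $\lambda$. Above $\lambda$ it satisfies $|v|\le C(s+\epsilon)^{-1/2}$ and $|v'|\le C(s+\epsilon)^{-3/2}$. For $\delta=M/n\le C\epsilon$ it follows that
\[
   \osc_2(v,\delta)^2\le C\frac{\delta}{\epsilon}+C\delta^2\int_0^\infty\frac{ds}{(s+\epsilon)^3}\le C .
\]
Hence \eqref{eq:jackson} and \eqref{eq:tail} yield
\begin{equation}
\begin{split}
   \tail(\rho(L))&\le C\alpha^{-1},\\
   \tail((L-\lambda)\rho(L))&\le C\alpha^{-2}.
\end{split}
\label{eq:tails}
\end{equation}
Also $E_n(\rho)_\infty\le C\alpha^{-1/2}$, because $|\rho'|\le Cs^{-1/2}$.

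\emph{Truncating $\rho(L)$.} Let $\theta(z)=\theta_1(z/\alpha)$, where $\theta_1$ is a fixed smooth even function with values in $[0,1]$, equal to $0$ for $|z|\le1/4$ and to $1$ for $|z|\ge1/2$. Put $Y=\theta\odot\rho(L)$ and $X=\rho(L)-Y$. Both are self--adjoint. We claim that
\begin{equation}
\begin{gathered}
   \norm{Y}_\tau\le C\alpha^{-1},\qquad\norm{Y}_\op\le C\alpha^{-1/2},\\
   \norm{(L-\lambda)Y}_\tau\le C\alpha^{-2}.
\end{gathered}
\label{eq:Y}
\end{equation}
The first bound follows from \eqref{eq:tails}. For the second, $\theta$ is the Fourier transform of a measure whose total variation is independent of $\alpha$, so $\norm{\theta\odot A}_\op\le C\norm{A}_\op$. Apply this to $A=(\rho-q)(L)$, where $q$ has degree at most $n$, $q(0)=0$ and $\norm{\rho-q}_{L_\infty}\le2E_n(\rho)_\infty$, and note that $\theta\odot q(L)=0$.

For the third bound let $r$ be the kernel of $\rho(L)$. The difference $(L-\lambda)Y-\theta\odot((L-\lambda)\rho(L))$ has the kernel
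\[
   \int k(x,x')\,[\theta(x'-y)-\theta(x-y)]\,r(x',y)\,dx' .
\]
On the support of $k$ the bracket is $\Order(1/\alpha)$, and it vanishes unless $|x'-y|>\alpha/4-D\ge\alpha/8$. By Young's inequality for each fixed $y$, the norm $\norm{\cdot}_\tau$ of this kernel is at most $C\alpha^{-1}M\tail(\rho(L))$. Together with \eqref{eq:tails} this proves \eqref{eq:Y}. Cauchy--Schwarz then gives
\begin{equation}
   \tau(Y\,|L-\lambda|\,Y)\le C\alpha^{-3}.
   \label{eq:weighted}
\end{equation}

\emph{The input.} Let $Q_1=X^2+\kappa\odot e(L)$. It is nonnegative and its kernel vanishes for $|x-y|>\alpha$. Its distance from $Q_*=\rho(L)^2+e(L)$ in $\norm{\cdot}_\tau$ is at most
\[
   2\norm{\rho(L)Y}_\tau+\norm{Y}_\op\norm{Y}_\tau+\norm{(1-\kappa)\odot e(L)}_\tau .
\]
Each term is $\Order(\alpha^{-3/2})$. For the first use $\rho^2\le C|x-\lambda|$ and \eqref{eq:weighted}. For the second use \eqref{eq:Y}. For the third use $1-\kappa\le C|z|/\alpha$, Lemma \ref{lem:sum} and \eqref{eq:e}.

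Let $Z=(\lambda-L)_+$. Since $Z\rho(L)=0$, \eqref{eq:weighted} gives $\tau(ZX^2)=\tau(YZY)\le C\alpha^{-3}$. The operator $\Pi'=\kappa\odot\Pi_\lambda$ satisfies $0\le\Pi'\le1$ and $\tau(\Pi')=N(\lambda)$. Writing $Z=(L-\lambda)_+-(L-\lambda)$ we obtain
\[
   \tau(Z\Pi')\le\Phi(\lambda)-\tau((L-\lambda)\Pi')=d(\lambda)\le C\alpha^{-2}.
\]
By \eqref{eq:e}, $\kappa\odot e(L)\le C\epsilon\,\Pi'$. Altogether $\tau(ZQ_1)\le C\alpha^{-3}$.

The unused power $S-\tau(Q_1)=\norm{\rho(L)}_\tau^2-\norm{X}_\tau^2$ lies between $0$ and $\tail(\rho(L))^2\le C\alpha^{-2}$. Thus $Q=SQ_1/\tau(Q_1)$ differs from $Q_1$ by a factor $1+\Order(\alpha^{-2})$. It is an input of memory $\alpha$ with power $S$, and
\begin{equation}
   \tau(ZQ)+\norm{Q-Q_*}_\tau^2\le C\alpha^{-3}.
   \label{eq:close}
\end{equation}

Consider $\Rate$ along the segment from $Q_*$ to $Q$. It starts at $\Rate(Q_*)=I_L(S)$. The gradient at $Q_*$ is $L(1+LQ_*)^{-1}=\lambda-Z$. As $\tau(Q)=\tau(Q_*)$ and $ZQ_*=0$, the initial slope is $-\tau(ZQ)$. The second derivative has the form $-\tau(UVUV)$ with $0\le U\le1$ and $V=L^{1/2}(Q-Q_*)L^{1/2}$. It therefore lies between $-M^2\norm{Q-Q_*}_\tau^2$ and $0$. Taylor's formula and \eqref{eq:close} prove the first assertion.

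\emph{The converse.} Let $Q$ be any input of memory $\alpha$ for $L_0$, and let $\bar Q$ be the mean of its time translates. Then $\bar Q$ is a convolution whose kernel is supported in $[-\alpha,\alpha]$ and whose bounded symbol $q\ge0$ has $\int q\le S$. The gradient of the concave function $\Rate$ at $\bar Q$ is a convolution, so its pairing with $Q-\bar Q$ vanishes. Hence $\Rate(Q)\le\Rate(\bar Q)$, and by \eqref{eq:dual}
\[
   I_{L_0}(S)-\Rate(Q)\ge\int\big[f_\lambda(\hat g)-\log(1+\hat gq)+\lambda q\big]d\omega .
\]
Put $p=p_\lambda(\hat g)$ and $\Delta=\min(|q-p|,|q-p|^2)$. The integrand is at least $c\Delta$. Indeed, where $\hat g\le\lambda/2$ we have $p=0$ and the integrand is at least $\lambda q/2$. Elsewhere it is convex in $q\ge0$, attains its minimum $0$ at $q=p$, and has second derivative at least $c$ for $|q-p|\le1$.

The function $p$ is continuous, compactly supported and piecewise smooth. Its derivative jumps by $a_j=|\hat g'(\omega_j)|/\lambda^2>0$ at the solutions $\omega_j$ of $\hat g=\lambda$, which form a finite nonempty set. Its inverse Fourier transform is therefore
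\[
   -(2\pi z)^{-2}\sum\nolimits_ja_je^{i2\pi\omega_jz}+\Order(|z|^{-3}).
\]
Let $\zeta$ be the real function obtained from $p$ by keeping only the part $|z|>\alpha$ of this transform. The mean square of the sum over $[\alpha,2\alpha]$ tends to $\sum_ja_j^2$. For large $\alpha$ we thus have $\norm{\zeta}_{L_2}^2\ge c\alpha^{-3}$ and $\norm{\zeta}_{L_\infty}\le C/\alpha\le1$. Since $q$ is orthogonal to $\zeta$,
\[
   \norm{\zeta}_{L_2}^2=\int(p-q)\zeta\,d\omega\le\int\Delta\,d\omega+\tfrac14\norm{\zeta}_{L_2}^2 .
\]
So $\int\Delta\,d\omega\ge c\alpha^{-3}$, which completes the proof.
\end{proof}

\section{Conclusion}
No local expression in the symbol gives the capacity of all smooth periodic channels of finite delay. With bounded kernel, delay and water level, and arbitrary period, the best worst--case accuracy from windows of length $\alpha$ is of order $\alpha^{-3}$. The same order governs the worst--case loss of Gaussian inputs of memory $\alpha$. For delay tails $\Order(s^{-\beta})$ with $0<\beta<2$ the best worst--case accuracy of local formulas is of order $\alpha^{-\beta}$. We have not settled unbounded delay with $\beta\ge2$. There our examples give the lower bound $\alpha^{-\min(\beta,3)}$, while \eqref{eq:upper2} gives $\Order(\alpha^{-2})$, with an additional logarithm at $\beta=2$.

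\end{document}
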